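# Positivity-Preserving Projected Iterative Algorithms for Nonsymmetric Dissipative Systems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider constrained singular linear systems whose matrix $G=H+S$ has a positive semidefinite Hermitian part $H$ with the same nullspace as $G$, together with a Hermitian P-regular splitting $H=M-W$. For $S=0$, Ern and Giovangigli proved that the projected iteration yields symmetric positive approximations of the generalized inverse, with the correct range and nullspace. When $S\ne0$, positivity can fail from the third iterate on. We extend their theorem to every such $G$ by means of an averaged two-step iteration, each step of which uses one product by $W$ and one solve with a fixed matrix $M+\sigma S$. Given a bound $\delta\in(0,1)$ on the convergence factor of the splitting of $H$, every approximate inverse has the correct range and nullspace and satisfies the Onsager–Casimir relations. Its Hermitian part lies between $1\mp1/C_k(1/\delta)$ times the exact one, where $C_k$ is the Chebyshev polynomial. This constant does not depend on $S$ and is optimal among nonadaptive linear algorithms. When no bound is available, fixed weights in the standard series restore the same structure with error $O(k^{-2})$, the best possible order for such weights. The results are applied to diffusion in magnetized mixtures.

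## 1. INTRODUCTION

### 1.1. Nonsymmetric Transport Linear Systems

The kinetic theory of gas mixtures defines transport coefficients implicitly, through systems

$$G\alpha=\beta,\qquad \alpha\in\mathscr C, \tag{1.1}$$

where $G$ is singular and the subspace $\mathscr C$ expresses a conservation law. The coefficients are entries of the generalized inverse $Z$ that maps $\beta$ to $\alpha$, or scalar products $\mu=\langle\alpha,\beta\rangle$. An approximation of $Z$ used in a flow model should retain three properties. Its range should be $\mathscr C$, for conservation. It should obey the reciprocal relations. Finally, its Hermitian part should be positive, so that entropy is produced.

For symmetric $G$, Ern and Giovangigli [5, Theorem 3.6] expanded $Z$ in a convergent series whose partial sums all have these properties. A magnetic field destroys the symmetry: one then has $G=H+S$, where $H$ is Hermitian, $S$ is skew-Hermitian, and $S$ may be arbitrarily large. Remark 3.10 of [5] covers the range and nullspace of the partial sums for nonsymmetric matrices, assuming convergence. Giovangigli and Graille [6] obtained convergent symmetric expansions for the complex symmetric systems of magnetized transport, by splitting $H=M-W$ and inverting $M+S$. Zhang and Benzi [15] proved convergence of splittings of this kind for non-Hermitian positive definite matrices. Positivity, however, does not extend to these iterations, as we shall see.

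Faster methods for such matrices are also known. Let $\kappa$ be the condition number of the preconditioned Hermitian part and $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. The method of Bai, Golub, and Ng [1] has convergence factor at most $\rho$, but solves a shifted system with $H$ at each step. Chen and Wei [4] avoid this solve and bound the squared error by a multiple of $(1+\kappa^{-1/2})^{-k}$. For smooth strongly convex composite minimization, where the implicit term is a subdifferential rather than a skew matrix, the optimal factor for the squared error is $(1-\kappa^{-1/2})^2$ [13]. These are estimates of the error, and they do not give the positivity of every approximate inverse.

In this paper we remove the symmetry assumption from the theorem of Ern and Giovangigli while keeping all three properties. We assume that $H$ is positive semidefinite, that $N(H)=N(G)$, and that the splitting of $H$ is Hermitian and P-regular. Our algorithm has a parameter $\delta\in[0,1)$, converges for every value of it, and reduces to that of [5, 6] for $\delta=0$. If $\delta$ bounds the convergence factor of the splitting of $H$, and $\kappa=(1+\delta)/(1-\delta)$, then all its approximate inverses $Z_k$ have the three properties, and

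$$(1-\varepsilon_k)(Z+Z^*)\le Z_k+Z_k^*\le(1+\varepsilon_k)(Z+Z^*),\qquad \varepsilon_k=\frac{2\rho^k}{1+\rho^{2k}}. \tag{1.2}$$

No nonadaptive linear algorithm with the same number of products by $W$ has a smaller constant, even for $S=0$. The squared relative error in energy is at most $4\rho^{2k}$, and for large $\kappa$ this exponent is four times that of [4]. For $S=0$ the iterates are the classical Chebyshev iterates, so the new content lies in the case $S\ne0$.

We also determine what can be achieved by reweighting the standard series when no spectral bound is known. Weights independent of the data can preserve all three properties, and the best accuracy they allow is of order $k^{-2}$.

Section 2 reduces (1.1) to a nonsingular problem. Section 3 contains the algorithms and the lower bounds, and Section 4 treats magnetized diffusion. All results are in exact arithmetic.

### 1.2. Notation and Preliminaries

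We work in $\mathbb C^\omega$ with $\langle x,y\rangle=\sum_l x_l\bar y_l$. Real data give real iterates throughout. The nullspace, range, transpose, and adjoint of $A$ are $N(A)$, $R(A)$, $A^t$, and $A^*$. We put $\operatorname{He}A=(A+A^*)/2$. Inequalities between Hermitian matrices are inequalities between their quadratic forms. The normalized arc length on the unit circle is $dm$.

We use three classical results, for which see [2], [11], and [12], respectively.

**PROPOSITION 1.1.** *If $N(G)\oplus\mathscr C=R(G)\oplus\mathscr S=\mathbb C^\omega$, exactly one matrix $Z$ satisfies $GZG=G$, $ZGZ=Z$, $R(Z)=\mathscr C$, and $N(Z)=\mathscr S$.*

**PROPOSITION 1.2.** *The Chebyshev polynomials, defined by $C_k\big((t+t^{-1})/2\big)=(t^k+t^{-k})/2$, satisfy*

$$\frac{1-t^2}{1-2xt+t^2}=1+2\sum_{k\ge1}C_k(x)t^k \tag{1.3}$$

*for small $t$. If $0<\delta<1$ and $f$ is a real polynomial of degree at most $k$ with $f(1)=1$, then $\max_{[-\delta,\delta]}|f|\ge1/C_k(1/\delta)$.*

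**PROPOSITION 1.3 (Fejér and Riesz).** *A nonnegative trigonometric polynomial $h$ of degree at most $k-1$ is the squared modulus, on the unit circle, of a polynomial of degree at most $k-1$. Hence $h\le k\int h\,dm$, by the Cauchy–Schwarz inequality.*

## 2. CONSTRAINED DISSIPATIVE SYSTEMS

### 2.1. Assumptions and Reduction

Let $G\ne0$, and put $H=\operatorname{He}G$ and $S=G-H$. Our assumptions are the following:

- **(H1)** $H$ is positive semidefinite and $N(H)=N(G)$.
- **(H2)** $N(G)\oplus\mathscr C=\mathbb C^\omega$.
- **(H3)** $H=M-W$, where $M$ is Hermitian and $M+W$ is positive definite.

For singular real symmetric $G$, these are the assumptions of [5, Theorem 3.6]. We also allow $N(G)=\{0\}$. Let $P$ be the projector onto $\mathscr C$ along $N(G)$, and set

$$\|x\|_H=\langle Hx,x\rangle^{1/2},\qquad \gamma=\max\{|\lambda|:\ \lambda\ne1\text{ is an eigenvalue of }M^{-1}W\}.$$

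The number $\gamma$ does not involve $S$.

By (H1), the matrices $S$ and $G^*=H-S$ vanish on $N(G)$. Therefore $N(G^*)=N(G)$ and

$$R(S)\subset R(H)=R(G)=N(G)^\perp .$$

In particular, $G^*$ satisfies the same assumptions, and $P^*$ is the projector onto $R(G)$ along $\mathscr C^\perp$. We denote by $Z$ the matrix of Proposition 1.1 with $\mathscr S=\mathscr C^\perp$. For $\beta\in R(G)$, the unique solution of (1.1) is $\alpha=Z\beta$.

Since $2M=(M+W)+H$, the matrix $M$ is positive definite. We equip $V=M^{-1}R(G)$ with the scalar product $(x,y)=\langle Mx,y\rangle$ and its norm $|x|$. Operators on $V$ are written in sans serif, and their norms, adjoints, and Hermitian parts refer to this scalar product.

**LEMMA 2.1.** *Under (H1)–(H3), the space $V$ is invariant under $M^{-1}W$ and $M^{-1}S$. The restrictions $\mathsf W$ and $\mathsf S$ are self-adjoint and skew-adjoint, respectively, and $\|\mathsf W\|=\gamma<1$. The operator $\mathsf G=I-\mathsf W+\mathsf S$ is invertible. For $b\in V$ and $a=\mathsf G^{-1}b$,*

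$$\operatorname{Re}(\mathsf G^{-1}b,b)=\|a\|_H^2\ge(1-\gamma)|a|^2. \tag{2.1}$$

*Proof.* The ranges of $M^{-1}H=I-M^{-1}W$ and $M^{-1}S$ lie in $V$, which gives the invariance. The symmetry properties follow from $W^*=W$ and $S^*=-S$.

The space $V$ is the $M$-orthogonal complement of $N(H)$, so $I-\mathsf W$ is positive definite. By (H3), so is $I+\mathsf W$. Since $M^{-1}W$ is the identity on $N(H)$, we obtain $\|\mathsf W\|=\gamma<1$. Finally, $\operatorname{Re}(a,\mathsf Ga)=((I-\mathsf W)a,a)=\|a\|_H^2$ for all $a\in V$, which gives the invertibility and (2.1). ∎

### 2.2. Admissible Approximations of the Generalized Inverse

We call a matrix $A$ *admissible* if $R(A)=\mathscr C$, $N(A)=\mathscr C^\perp$, and $\operatorname{He}A$ is positive semidefinite and is positive definite on $R(G)$.

An approximation $A=A(G)$ is *reciprocal* if $A(G^*)=A(G)^*$ when $M$, $W$, and $\mathscr C$ are kept fixed. This is the Onsager–Casimir relation, since reversing a magnetic field changes $S$ into $-S$. For $S=0$ it says that $A$ is Hermitian.

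For an operator $\mathsf A$ on $V$, define the matrix $\mathscr L(\mathsf A)=P\mathsf AM^{-1}P^*$.

**PROPOSITION 2.2.** *Under (H1)–(H3), the linear map $\mathscr L$ preserves adjoints and inequalities between self-adjoint operators. If $\operatorname{He}\mathsf A$ is positive definite, then $\mathscr L(\mathsf A)$ is admissible. Moreover, $Z=\mathscr L(\mathsf G^{-1})$, and $Z$ is admissible and reciprocal.*

*Proof.* The map $z\mapsto b=M^{-1}P^*z$ has range $V$ and nullspace $\mathscr C^\perp$, and it is injective on $R(G)$. The projector $P$ maps $V$ bijectively onto $\mathscr C$. With $b'=M^{-1}P^*z'$, we have

$$\langle\mathscr L(\mathsf A)z,z'\rangle=(\mathsf Ab,b'). \tag{2.2}$$

The first two assertions follow, because $\mathsf A$ is invertible when $\operatorname{He}\mathsf A$ is positive definite.

By (2.1), $A=\mathscr L(\mathsf G^{-1})$ is admissible. From $GP=G$ we get $GA=P^*$, hence $GAG=G$ and $AGA=A$. Thus $A=Z$ by Proposition 1.1. Changing $G$ into $G^*$ changes $\mathsf G$ into $\mathsf G^*$, which proves reciprocity. ∎

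**REMARK 2.3.** The nullspace condition in (H1) is needed for positivity. If $H\ge0$, then always $N(G)\subset N(H)$. If the inclusion is strict, there is a nonzero $\alpha\in\mathscr C\cap N(H)$, and $\beta=G\alpha\ne0$ gives $\operatorname{Re}\langle\alpha,\beta\rangle=0$.

## 3. PROJECTED ITERATIVE ALGORITHMS

### 3.1. The Standard Iteration

Let $T=(M+S)^{-1}W$, and set

$$F_j=(PT)^jP(M+S)^{-1}P^*,\qquad j\ge0.$$

Since $T$ is the identity on $N(G)$, we have $PTP=PT$. Consequently

$$F_j=\mathscr L\big((\mathsf R\mathsf W)^j\mathsf R\big),\qquad \mathsf R=(I+\mathsf S)^{-1}. \tag{3.1}$$

In our terminology, the assertions of [5, Theorem 3.6] on the generalized inverse read as follows.

**THEOREM 3.1 (Ern and Giovangigli).** *Assume (H1)–(H3) with real data and singular symmetric $G$. Then the sums $F_0+\dots+F_{k-1}$, $k\ge1$, are symmetric and admissible, and they converge to $Z$.*

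The series converges for every $S$, since $\|\mathsf R\mathsf W\|\le\gamma$. Its partial sums, however, need not be admissible.

**PROPOSITION 3.2.** *For each $k\ge3$, there are data satisfying (H1)–(H3) for which $\operatorname{He}(F_0+\dots+F_{k-1})$ has a negative eigenvalue.*

*Proof.* Take $\omega=1$, $M=1$, $W=w\in(0,1)$, and $S=i\tan\phi$, where $\pi/k<\phi<\min(2\pi/k,\pi/2)$. As $w\to1$, the sum tends to $\big(1-(1+S)^{-k}\big)/S$. The real part of this limit is $\cos^k\phi\,\sin(k\phi)/\tan\phi<0$. ∎

For example, $G=0.01+3i$ and $M=1$ give $\operatorname{Re}(F_0+F_1+F_2)=-0.0046826$. Such examples can be made singular by adjoining a zero row and column to $G$, and real by representing $i$ as a plane rotation.

### 3.2. An Averaged Two-Step Iteration

Choose $\delta\in[0,1)$, and define $\rho\in[0,1)$, $q$, $\sigma$, and $\varepsilon_k$ by

$$\delta=\frac{2\rho}{1+\rho^2},\qquad q=\rho^2,\qquad \sigma=\frac{1+q}{1-q},\qquad \varepsilon_k=\frac{2\rho^k}{1+q^k}.$$

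Thus $\varepsilon_k<1$ for $k\ge1$, and $\varepsilon_k=1/C_k(1/\delta)$ if $\delta>0$. Given $\beta\in R(G)$, start from $x_{-1}=x_0=u_0=0$ and compute, for $k\ge1$,

$$\begin{aligned}
(M+\sigma S)d_k&=(1+q)(Wx_{k-1}+\beta)-2qMx_{k-2},\\
x_k&=qx_{k-2}+d_k,\\
u_k&=qu_{k-1}+d_k,\\
y_k&=Pu_k/(1+q^k).
\end{aligned} \tag{3.2}$$

The matrix $M+\sigma S$ is invertible because its Hermitian part is $M$. Computing $y_k$ takes $k$ solves with this matrix and $k-1$ products by $W$. We denote by $Z_k$ the matrix for which $Z_kz=y_k$ when $\beta=P^*z$. If $\delta=0$, then $Z_k=F_0+\dots+F_{k-1}$.

For $S=0$, the sequence $x_k$ is the second-order Richardson, or heavy-ball, iteration [7, 10]. The idea of evaluating the skew part implicitly at an extrapolated point appears in [4]. Here this point is $(x_k-qx_{k-2})/(1-q)$. With this choice, the rescaled errors follow an energy-conserving leapfrog scheme, similar to Boris's scheme for charged particles [3]. Positivity will come from the average $u_k$.

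**THEOREM 3.3.** *Assume (H1)–(H3), and let $0\le\delta<1$.*

*(i) Every $Z_k$ is reciprocal, every $y_k$ belongs to $\mathscr C$, and $Z_k\to Z$ geometrically.*

*(ii) If $\delta\ge\gamma$, then for all $k\ge1$ the matrix $Z_k$ is admissible and*

$$(1-\varepsilon_k)\operatorname{He}Z\le\operatorname{He}Z_k\le(1+\varepsilon_k)\operatorname{He}Z. \tag{3.3}$$

*(iii) If $\delta\ge\gamma$, then for all $k\ge1$ the solution $\alpha$ of (1.1) satisfies*

$$\|\alpha-y_k\|_H\le(1+\rho^{2k})^{1/2}\,\varepsilon_k\,\|\alpha\|_H\le2\rho^k\|\alpha\|_H. \tag{3.4}$$

*(iv) If $S=0$, then every $Z_k$, $k\ge1$, is Hermitian and admissible, whatever the value of $\delta$.*

Theorem 3.1 is the case $S=0$, $\delta=0$. Since $\gamma<1$, a value of $\delta$ as in (ii) always exists, and the same value serves for all $S$.

We first establish an energy identity, and then prove the four assertions in order. Put $b=M^{-1}\beta$ and $a=\mathsf G^{-1}b$, so that $\alpha=Pa$. By Lemma 2.1, the vectors $d_k$, $x_k$, $u_k$ lie in $V$, and

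$$x_k+qx_{k-2}-(1+q)\mathsf Wx_{k-1}+\sigma\mathsf S(x_k-qx_{k-2})=(1+q)b. \tag{3.5}$$

On $V\times V$, consider the Hermitian form

$$E(x,x')=|x|^2+q|x'|^2-(1+q)\operatorname{Re}(\mathsf Wx,x').$$

**LEMMA 3.4.** *We have $E(x,x)=(1+q)\|x\|_H^2$. If $\delta\ge\gamma$, then $E^{1/2}$ is a seminorm. For every $\delta\in[0,1)$, any vectors of $V$ related by (3.5) satisfy*

$$E(x_k,x_{k-1})=qE(x_{k-1},x_{k-2})+(1+q)\operatorname{Re}(b,x_k-qx_{k-2}). \tag{3.6}$$

*Proof.* The first identity follows from the definition. If $\delta\ge\gamma$, then $(1+q)\|\mathsf W\|\le2\rho$, so $E(x,x')\ge(|x|-\rho|x'|)^2\ge0$.

For (3.6), take the real part of the scalar product of (3.5) with $x_k-qx_{k-2}$. The term containing $\mathsf S$ vanishes, and the left-hand side becomes

$$|x_k|^2-q^2|x_{k-2}|^2-(1+q)\operatorname{Re}(\mathsf Wx_{k-1},x_k-qx_{k-2}).$$

This equals $E(x_k,x_{k-1})-qE(x_{k-1},x_{k-2})$. ∎

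*Proof of Theorem 3.3.* Define $\mathsf Z_k$ by $\mathsf Z_kb=u_k/(1+q^k)$, so that $Z_k=\mathscr L(\mathsf Z_k)$.

Since $\sigma(1-q)=1+q$, the constant sequence $a$ solves (3.5). The errors $e_k=a-x_k$ therefore solve (3.5) with zero right-hand side, and $e_{-1}=e_0=a$. Let $\Phi$ be the linear map of $V\times V$ that advances this homogeneous recurrence, so that $\Phi(e_{k-1},e_{k-2})=(e_k,e_{k-1})$. From $u_k=\sum_{j=1}^kq^{k-j}d_j$ and $d_j=(1-q)a-(e_j-qe_{j-2})$, we get

$$r_k:=(1+q^k)a-u_k=2q^ka+\sum_{j=1}^kq^{k-j}(e_j-qe_{j-2}),\qquad \alpha-y_k=\frac{Pr_k}{1+q^k}. \tag{3.7}$$

*(i)* Set

$$\Lambda(z)=(1+qz^2)I-(1+q)z\mathsf W+\sigma(1-qz^2)\mathsf S.$$

For small $z$, (3.5) gives $\Lambda(z)\sum_kx_kz^k=(1+q)z(1-z)^{-1}b$. The second and third lines of (3.2) then yield

$$\sum_{k\ge1}(1+q^k)\mathsf Z_kz^k=\frac{(1+q)z(1-qz^2)}{(1-z)(1-qz)}\,\Lambda(z)^{-1}. \tag{3.8}$$

For real $z$, changing $\mathsf S$ into $-\mathsf S$ changes $\Lambda(z)$ into its adjoint. Comparing coefficients and using Proposition 2.2 proves reciprocity. The inclusion $y_k\in\mathscr C$ holds by construction.

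Suppose that $\Phi$ has an eigenvalue $\lambda$ with $|\lambda|\ge1$. It has an eigenvector of the form $(\lambda x,x)$ with $|x|=1$, and then $\Lambda(1/\lambda)x=0$. Let $w=(\mathsf Wx,x)\in(-1,1)$. The function

$$\operatorname{Re}\frac{(\Lambda(z)x,x)}{1-qz^2}=\operatorname{Re}\frac{1+qz^2-(1+q)wz}{1-qz^2}$$

is harmonic near the closed unit disk. At $z=e^{i\phi}$ it equals

$$\frac{(1-q^2)(1-w\cos\phi)}{|1-qe^{2i\phi}|^2}>0.$$

It is therefore positive on the whole closed disk, which contradicts $\Lambda(1/\lambda)x=0$. Hence $e_k\to0$ geometrically, and so does $r_k$ by (3.7).

*(ii)* We apply (3.6) to the sequences $x_k$ and $e_k$. By induction, using $u_k=qu_{k-1}+d_k$,

$$E(x_k,x_{k-1})=(1+q)\operatorname{Re}(b,u_k),\qquad E(e_k,e_{k-1})=q^kE(a,a).$$

The pairs $(x_k,x_{k-1})$ and $(e_k,e_{k-1})$ add up to $(a,a)$. The triangle inequality for $E^{1/2}$ thus gives

$$(1-\rho^k)^2\|a\|_H^2\le\operatorname{Re}(b,u_k)\le(1+\rho^k)^2\|a\|_H^2.$$

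Divide by $1+q^k$, and note that $(1\pm\rho^k)^2/(1+q^k)=1\pm\varepsilon_k$. Since $b\in V$ is arbitrary, (2.1) shows that

$$(1-\varepsilon_k)\operatorname{He}\mathsf G^{-1}\le\operatorname{He}\mathsf Z_k\le(1+\varepsilon_k)\operatorname{He}\mathsf G^{-1}.$$

In particular $\operatorname{He}\mathsf Z_k$ is positive definite, and Proposition 2.2 gives (ii).

*(iii)* If $\delta=0$, then $\mathsf W=0$ and $y_k=\alpha$. Let $\delta>0$, and define

$$\mathsf A_\pm=\Big(\frac{I\mp\mathsf W/\delta}{2}\Big)^{1/2},\qquad J(x,x')=\big(\mathsf A_+(x+\rho x'),\ \mathsf A_-(x-\rho x')\big).$$

We give $V\times V$ the product Hilbert norm and label its two components by $+$ and $-$. Expanding the squares shows that $|J(x,x')|^2=E(x,x')$.

By (3.6) with $b=0$, we have $|J\Phi\eta|=\rho|J\eta|$ for all $\eta\in V\times V$. Hence $J\eta\mapsto\rho^{-1}J\Phi\eta$ is a well-defined isometry $K$ of the finite-dimensional space $R(J)$ into itself, and is therefore unitary. With $\xi=J(a,a)$,

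$$J(e_j,e_{j-1})=\rho^jK^j\xi,\qquad j\ge0.$$

Now insert in (3.7) the identities

$$e_j-qe_{j-2}=(e_j\pm\rho e_{j-1})\mp\rho(e_{j-1}\pm\rho e_{j-2}).$$

They show that $(1\pm\rho)\mathsf A_\pm r_k$, which is the $\pm$ component of $J(r_k,r_k)$, is also the $\pm$ component of $2\rho^kp_\pm(K)\xi$, where

$$p_\pm(\zeta)=\rho^k+\frac{1\pm\rho}{2}(\zeta\mp1)\sum_{j=1}^k\rho^{k-j}\zeta^{j-1}.$$

Consequently

$$E(r_k,r_k)\le4q^k\big(|p_+(K)\xi|^2+|p_-(K)\xi|^2\big). \tag{3.9}$$

For $|\zeta|=1$, put

$$f_\pm=\frac{(1\pm\rho)(\zeta\mp1)}{2(\zeta-\rho)}.$$

Then $f_++f_-=1$, and

$$|f_+|^2+|f_-|^2=\frac{(1+\rho)^2(1-\operatorname{Re}\zeta)+(1-\rho)^2(1+\operatorname{Re}\zeta)}{2(1+q-2\rho\operatorname{Re}\zeta)}=1.$$

It follows that $f_+\bar f_-+f_-\bar f_+=0$. Summing the geometric progression gives $p_\pm=\zeta^kf_\pm+\rho^kf_\mp$, and therefore

$$|p_+|^2+|p_-|^2=1+q^k\qquad\text{for }|\zeta|=1.$$

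By the spectral theorem for $K$, the right-hand side of (3.9) equals $4q^k(1+q^k)E(a,a)$. Thus $\|r_k\|_H\le2\rho^k(1+q^k)^{1/2}\|a\|_H$. Since $\|Px\|_H=\|x\|_H$, (3.4) follows from (3.7).

*(iv)* For $S=0$ we have $\Lambda(z)=(1-z)(1-qz)I+(1+q)z(I-\mathsf W)$, so (3.8) becomes

$$\sum_{k\ge1}(1+q^k)(I-\mathsf W)\mathsf Z_kz^k=\frac{1-qz^2}{(1-z)(1-qz)}I-(1-qz^2)\Lambda(z)^{-1}.$$

If $\delta>0$, we apply (1.3) to both terms, with $t=\rho z$, and obtain

$$(I-\mathsf W)\mathsf Z_k=I-C_k(\mathsf W/\delta)/C_k(1/\delta).$$

Since $|C_k(w/\delta)|<C_k(1/\delta)$ for $-1<w<1$, the operator $\mathsf Z_k$ is self-adjoint and positive definite. If $\delta=0$, the same follows from $(I-\mathsf W)\mathsf Z_k=I-\mathsf W^k$. Proposition 2.2 completes the proof. ∎

**REMARK 3.5.** Let $\delta\ge\gamma$, $\beta\ne0$, and $\mu_k=\operatorname{Re}\langle y_k,\beta\rangle$. By (3.3), each step gives a computable enclosure of the dissipative part of the coefficient $\mu=\langle\alpha,\beta\rangle$:

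$$0<\frac{\mu_k}{1+\varepsilon_k}\le\operatorname{Re}\mu\le\frac{\mu_k}{1-\varepsilon_k}.$$

An initial guess $x^0$ can be used by forming $Px^0+Z_k(\beta-Gx^0)$. For this vector, (3.4) holds with $\|\alpha-x^0\|_H$ in place of $\|\alpha\|_H$.

### 3.3. Optimality

By a *nonadaptive linear algorithm* we mean one that forms its output from $\beta$ by products by $W$ and by other linear operations. These other operations may depend on $M$, $S$, $P$, and $\delta$, but not otherwise on $W$ or $\beta$. The scheme (3.2) is of this type.

**PROPOSITION 3.6.** *Let $0<\delta<1$ and $k\ge1$.*

*(i) Suppose that a nonadaptive linear algorithm uses at most $k-1$ products by $W$, and satisfies (3.3), with a constant $\varepsilon$ in place of $\varepsilon_k$, for all data satisfying (H1)–(H3) and $\gamma\le\delta$. Then $\varepsilon\ge\varepsilon_k$. The same conclusion holds if (3.3) is replaced by $\|\alpha-y_k\|_H\le\varepsilon\|\alpha\|_H$.*

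*(ii) There are data satisfying (H1)–(H3) with $\gamma=\delta$, and a nonzero $\beta\in R(G)$, such that every $y\in\operatorname{span}(F_0\beta,\dots,F_{k-1}\beta)$ satisfies*

$$\|\alpha-y\|_H\ge\frac12\Big(\frac{\delta}{2-\delta}\Big)^k\|\alpha\|_H.$$

*Proof.* Part (i) is the classical Chebyshev argument. Take $\omega=1$, $M=1$, $S=0$, and $W=w\in[-\delta,\delta]$. The output is $p(w)\beta$, where $p$ is a polynomial of degree at most $k-1$. Either estimate implies $|1-(1-w)\operatorname{Re}p(w)|\le\varepsilon$, and Proposition 1.2 applies.

For (ii), put $\tau=\delta/(2-\delta)$, and let $\Pi(\zeta)=(1-\tau^2)/|\zeta-\tau|^2$ be the Poisson kernel. For odd $\omega$, let $\zeta_1,\dots,\zeta_\omega$ be the $\omega$th roots of unity, and take

$$M=I,\quad W=\delta I,\quad S=\operatorname{diag}\Big(\frac{1-\zeta_l}{1+\zeta_l}\Big),\quad \alpha_l=\Pi(\zeta_l)^{1/2},\quad\beta=G\alpha.$$

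Then $T=\operatorname{diag}\big(\delta(1+\zeta_l)/2\big)$ and $F_j\beta=T^j(I-T)\alpha$. Hence $(\alpha-y)_l=f(\zeta_l)\alpha_l$ for a polynomial $f$ of degree at most $k$ with $f(1/\tau)=1$, and

$$\frac{\|\alpha-y\|_H^2}{\|\alpha\|_H^2}=\frac{\sum_l|f(\zeta_l)|^2\Pi(\zeta_l)}{\sum_l\Pi(\zeta_l)}.$$

As $\omega\to\infty$, this quadratic form in $f$ converges to the positive definite form $\int|f|^2\Pi\,dm$. The polynomials of degree at most $k$ form a finite-dimensional space, so for large $\omega$ the first form is at least one quarter of the second.

Finally, let $\tilde f(\zeta)=\zeta^kf(1/\zeta)$. The symmetry $\Pi(\bar\zeta)=\Pi(\zeta)$, the Poisson formula, and the Cauchy–Schwarz inequality give

$$\int|f|^2\Pi\,dm=\int|\tilde f|^2\Pi\,dm\ge|\tilde f(\tau)|^2=\tau^{2k}.\qquad∎$$

Within this class of algorithms, (3.3) is thus optimal for every $k$, and (3.4) is optimal up to the factor $(1+\rho^{2k})^{1/2}$, which tends to 1.

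Part (ii) applies to every Krylov acceleration of the standard splitting, including GMRES. For a fixed small tolerance, such methods need at least of the order of $(1-\delta)^{-1}$ steps in the worst case, against $(1-\delta)^{-1/2}$ for (3.2). With $\delta=0.98$, for instance, (3.4) guarantees the relative error $10^{-3}$ in 38 steps, and no such Krylov method can guarantee it in 155.

### 3.4. Expansions Without Spectral Information

We now seek positive approximations that need no bound on $\gamma$. For $k\ge2$, let $\theta=\pi/(k+1)$, and define

$$\widehat Z_k=\sum_{j=0}^{k-1}c_{kj}F_j,\qquad c_{kj}=\frac{2}{(k+1)\cos^j\theta}\sum_{l=1}^{k-j}\sin(l\theta)\sin((l+j)\theta). \tag{3.10}$$

For example, $\widehat Z_2=F_0+F_1$ and $\widehat Z_3=F_0+F_1+\frac12F_2$. Apart from the factor $\cos^{-j}\theta$, the weights are the Fejér–Korovkin coefficients [9], which are also used to keep polynomial approximations of spectral densities positive [14].

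**THEOREM 3.7.** *Assume (H1)–(H3), let $k\ge2$, and put*

$$\hat\varepsilon_k=\Big(\frac{\gamma}{1-\gamma}\tan\frac{\pi}{k+1}\Big)^2.$$

*Then $\widehat Z_k$ is admissible and reciprocal, and for all $z,z'\in\mathbb C^\omega$,*

$$|\langle(Z-\widehat Z_k)z,z'\rangle|\le\hat\varepsilon_k\,\big(\operatorname{Re}\langle Zz,z\rangle\big)^{1/2}\big(\operatorname{Re}\langle Zz',z'\rangle\big)^{1/2}. \tag{3.11}$$

*In particular, $\widehat Z_k\to Z$, and (3.3) holds with $\widehat Z_k$ and $\hat\varepsilon_k$ in place of $Z_k$ and $\varepsilon_k$.*

The next result is an analog of Korovkin's $k^{-2}$ barrier for positive polynomial operators [9]. It shows that (3.10) is optimal among such weighted sums, up to an absolute constant, as soon as $k\ge\gamma/(1-\gamma)$.

**THEOREM 3.8.** *Let $c_0,\dots,c_{k-1}$ be real numbers such that $A=\sum_jc_jF_j$ satisfies $\operatorname{He}A\ge0$ for all data satisfying (H1)–(H3). Let $0<\gamma_0<1$, $\chi=\gamma_0/(1-\gamma_0)$, and $\varepsilon\ge0$. If*

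$$(1-\varepsilon)\operatorname{He}Z\le\operatorname{He}A\le(1+\varepsilon)\operatorname{He}Z$$

*for all such data with $\gamma\le\gamma_0$, then*

$$\varepsilon\ge\frac{\chi^2}{8k^2+4\chi^2}.$$

*Proof of Theorem 3.7.* We realize $\widehat Z_k$ as a compression of the inverse of a larger dissipative operator. Let $B$ be the $k\times k$ matrix with entries $1/\cos\theta$ on the first subdiagonal and zeros elsewhere. Let $v$ be the unit vector with components $v_l=(2/(k+1))^{1/2}\sin(l\theta)$. The eigenvalues of $\operatorname{He}B$ are $\cos(l\theta)/\cos\theta$, $1\le l\le k$, and

$$\|\operatorname{He}B\|=1,\qquad(\operatorname{He}B)v=v,\qquad c_{kj}=v^tB^jv.$$

On $\mathbb C^k\otimes V$, consider

$$\mathscr G=I\otimes(I+\mathsf S)-B\otimes\mathsf W.$$

Its Hermitian part is $I-(\operatorname{He}B)\otimes\mathsf W\ge(1-\gamma)I$. Hence $\|\mathscr G^{-1}\|\le(1-\gamma)^{-1}$, and $\operatorname{He}\mathscr G^{-1}$ is positive definite. Since $B^k=0$,

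$$\mathscr G^{-1}=\sum_{j=0}^{k-1}B^j\otimes(\mathsf R\mathsf W)^j\mathsf R.$$

By (3.1), we have $\widehat Z_k=\mathscr L(\widehat{\mathsf Z}_k)$, where

$$(\widehat{\mathsf Z}_kb,b')=\big(\mathscr G^{-1}(v\otimes b),v\otimes b'\big).$$

Thus $\operatorname{He}\widehat{\mathsf Z}_k$ is positive definite, and $\widehat Z_k$ is admissible. It is reciprocal because changing the sign of $\mathsf S$ changes $(\mathsf R\mathsf W)^j\mathsf R$ into its adjoint.

To estimate the error, put $g=v-Bv$. Then $v-B^tv=-g$, $v^tg=0$, and

$$g^tg=(Bv)^t(Bv)-1\le\tan^2\theta.$$

If $\mathsf Ga=b$ and $\mathsf G^*a'=b'$, we have

$$v\otimes b=\mathscr G(v\otimes a)-g\otimes\mathsf Wa,\qquad v\otimes b'=\mathscr G^*(v\otimes a')+g\otimes\mathsf Wa'.$$

Using the first relation, and then the second together with $v^tg=0$, we obtain

$$(a,b')-(\widehat{\mathsf Z}_kb,b')=\big(\mathscr G^{-1}(g\otimes\mathsf Wa),v\otimes b'\big)=\big(\mathscr G^{-1}(g\otimes\mathsf Wa),g\otimes\mathsf Wa'\big).$$

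The last term has modulus at most

$$\frac{\gamma^2\tan^2\theta}{1-\gamma}|a|\,|a'|\le\hat\varepsilon_k\|a\|_H\|a'\|_H.$$

Now (3.11) follows from (2.2) and from (2.1), applied to $\mathsf G$ and to $\mathsf G^*$. ∎

*Proof of Theorem 3.8.* Let $p(t)=\sum_jc_jt^j$. For $|\phi|<\pi$, put $\zeta=e^{i\phi}$ and $s=\tan(\phi/2)$, and consider the scalar data $M=1$, $W=w\in(-1,1)$, $S=-is$. Then $A=t\,p(wt)$, where

$$t=\frac1{1-is}=\frac{1+\zeta}2.$$

Letting $w\to1$ gives $\operatorname{Re}\big(t\,p(t)\big)\ge0$.

The function

$$\psi(\zeta)=p(0)+\zeta\,\frac{p(t)-p(0)}{t},\qquad t=\frac{1+\zeta}2,$$

is a polynomial in $\zeta$ of degree at most $k-1$, with $\psi(0)=p(0)$. On the unit circle we have $\operatorname{Re}t=|t|^2$ and $t^2=\zeta|t|^2$, so $\operatorname{Re}\big(t\,p(t)\big)=|t|^2\operatorname{Re}\psi(\zeta)$. Therefore $h=\operatorname{Re}\psi$ is a nonnegative trigonometric polynomial of degree at most $k-1$, and $\int h\,dm=p(0)$.

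The Schwarz integral formula gives

$$\frac{\psi(z)-\psi(0)}{z}=\int\frac{2h}{\zeta-z}\,dm,\qquad|z|<1,$$

with the left-hand side extended by continuity at $z=0$. At $z=2\gamma_0-1$, that side equals $(p(\gamma_0)-p(0))/\gamma_0$, and $\zeta-z=2(t-\gamma_0)$. Hence

$$p(\gamma_0)=\int\frac{t\,h}{t-\gamma_0}\,dm=\int\frac{h\,dm}{1-\gamma_0+i\gamma_0s}.$$

Taking real parts,

$$(1-\gamma_0)p(\gamma_0)=\int\frac{h\,dm}{1+\chi^2s^2}. \tag{3.12}$$

By Proposition 1.3, the arc $|\phi|\le\pi/(2k)$ carries at most half of $\int h\,dm$. Outside this arc, $s^2\ge\pi^2/(16k^2)\ge1/(2k^2)$. Thus (3.12) implies

$$(1-\gamma_0)p(\gamma_0)\le(1-\nu)p(0),\qquad\nu=\frac{\chi^2}{4k^2+2\chi^2}.$$

On the other hand, the assumed estimate, applied with $S=0$ and $w=0$ or $w=\gamma_0$, gives $p(0)\le1+\varepsilon$ and $(1-\gamma_0)p(\gamma_0)\ge1-\varepsilon$. Therefore $1-\varepsilon\le(1-\nu)(1+\varepsilon)$, and so $\varepsilon\ge\nu/2$. ∎

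**REMARK 3.9.** Theorem 3.8 concerns weighted sums of the $F_j$ only. If sweeps with $G^*$ are also allowed, let $Z_k$ be obtained with $\delta=0$, and form

$$\tfrac12(Z_k-Z_k^*)+\tfrac12(Z_k^*HZ_k+Z_kHZ_k^*).$$

This matrix is reciprocal. It is admissible by Proposition 2.2, since $\mathsf Z_k=(I-(\mathsf R\mathsf W)^k)\mathsf G^{-1}$ is invertible. It converges to $Z$ with error $O(\gamma^k)$, since $\operatorname{He}Z=Z^*HZ=ZHZ^*$. Applying it to a vector takes four sweeps of $k$ steps.

## 4. APPLICATION TO MAGNETIZED MULTICOMPONENT TRANSPORT

### 4.1. Diffusion in a Magnetic Field

Consider $n\ge2$ species with positive mole fractions $X_l$ and positive mass fractions $Y_l$, each family summing to one. Let $U=(1,\dots,1)^t$ and $Y=(Y_1,\dots,Y_n)^t$. The Stefan–Maxwell matrix $\Delta$ is the real symmetric matrix with

$$\langle\Delta x,x\rangle=\sum_{j<l}\frac{X_jX_l}{\mathscr D_{jl}}|x_j-x_l|^2, \tag{4.1}$$

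where the binary diffusion coefficients $\mathscr D_{jl}$ are positive. Diffusion across a magnetic field leads to systems (1.1) with [6]

$$G=\Delta+iP^t\Omega P,\qquad\mathscr C=Y^\perp,\qquad P=I-UY^t,$$

where $\Omega$ is a real diagonal matrix proportional to the field intensity.

We write $Z=D^\perp+iD^\odot$ with $D^\perp$ and $D^\odot$ real. These are the perpendicular and transverse diffusion matrices, and only the first contributes to entropy production. If $M$ is diagonal, then $M+\sigma S$ is an invertible diagonal matrix plus a matrix of rank at most two, so each solve in (3.2) costs $O(n)$ operations.

### 4.2. Approximate Diffusion Matrices

**THEOREM 4.1.** *Suppose that $0<\mathscr D_-\le\mathscr D_{jl}\le\mathscr D_+$ for all $j<l$. Apply (3.2) with*

$$M=\frac12\Big(\frac1{\mathscr D_-}+\frac1{\mathscr D_+}\Big)\operatorname{diag}(X_1,\dots,X_n),\qquad W=M-\Delta,\qquad\rho=\frac{\sqrt{\mathscr D_+}-\sqrt{\mathscr D_-}}{\sqrt{\mathscr D_+}+\sqrt{\mathscr D_-}},$$

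*and write $Z_k=D_k^\perp+iD_k^\odot$ with real matrices. Then, for every $k\ge1$, both matrices are symmetric and satisfy the mass conservation constraints $Y^tD_k^\perp=Y^tD_k^\odot=0$. The matrix $D_k^\perp$ is positive definite on $U^\perp$, and*

$$(1-\varepsilon_k)D^\perp\le D_k^\perp\le(1+\varepsilon_k)D^\perp.$$

*Each column of $Z_k$ approximates the corresponding column of $Z$ as in (3.4). Apart from $k$, the constants depend only on $\mathscr D_+/\mathscr D_-$, and not on the number of species, the composition, or the field.*

*Proof.* By (4.1), $H=\Delta$ is positive semidefinite with nullspace $\mathbb CU$. Since $PU=0$ and $Y^tU=1$, assumptions (H1) and (H2) hold.

The required spectral bounds are of a standard kind; compare [8]. Here $\delta=(\mathscr D_+-\mathscr D_-)/(\mathscr D_++\mathscr D_-)$, and

$$\sum_{j<l}X_jX_l|x_j-x_l|^2=\sum_lX_l|x_l|^2-\Big|\sum_lX_lx_l\Big|^2.$$

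Hence $\Delta\le(1+\delta)M$, which gives (H3). On $V=\{x:\sum_lX_lx_l=0\}$ we also have $\langle\Delta x,x\rangle\ge(1-\delta)\langle Mx,x\rangle$. Therefore $\gamma\le\delta$, and Theorem 3.3 applies.

The matrices $M$, $W$, $P$ are real and $G^*=\bar G$. Reciprocity thus gives $Z_k^*=\bar Z_k$, that is, $Z_k^t=Z_k$, and likewise $Z^t=Z$. In particular, $\operatorname{He}Z_k=D_k^\perp$ and $\operatorname{He}Z=D^\perp$. The remaining assertions follow from $R(Z_k)=Y^\perp$, $R(G)=U^\perp$, and parts (ii) and (iii) of Theorem 3.3. ∎

**REMARK 4.2.** For $n\ge3$, every diagonal matrix $M$ with $M_{ll}\ge\Delta_{ll}$ satisfies (H3) [5, Proposition 4.1]. For these splittings, Theorem 3.7 gives symmetric, mass-conserving approximations with positive entropy production at every order and every field intensity, without any bound on the binary coefficients.
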